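\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tm}{\tau_{\max}}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Learning Ferromagnetic Ising Models with Arbitrary Couplings:
Locked Spins Are the Only Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for graphical model selection, passive or active, are usually stated in terms of vertex degrees, and for Ising models they grow exponentially with the degree. We show that for ferromagnets the difficulty is governed, up to a polynomial, by a different quantity. Let $1/\tm$ be the smallest probability that two spins disagree. We prove that the Fisher information of every ferromagnet on $p$ spins, with arbitrary real couplings, on any graph and at any temperature, has smallest eigenvalue between $(p\tm)^{-C}$ and $4/\tm$, where $C$ is an absolute constant. Consequently, one algorithm learns the couplings of every ferromagnet in time polynomial in $p$ and $\tm$, and every instance requires $\Omega(\tm)$ samples. This characterizes the ferromagnets that can be learned in polynomial time. For couplings on a grid, we also give an active algorithm whose total number of observed spins is a sum over the vertices of polynomials in $\log p$ and a local version of $\tm$. None of these bounds involves the degrees. The main tool is a new isolation inequality for the random-cluster model.
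\end{abstract}

\section{Introduction}

Recovering a graphical model from samples is a basic problem of high dimensional statistics, and the Ising model is its standard discrete instance. The worst case is well understood. If the couplings at each vertex have total magnitude at most $w$ (the \emph{width}), then $e^{O(w)}\log p$ samples suffice to learn them to constant accuracy \cite{VMLC,KM}, and the exponential cannot be avoided \cite{SW}. These bounds are polynomial only when $w=O(\log p)$. They say little about networks with hubs, and they do not tell us which individual models are hard.

Dasarathy, Singh, Balcan and Park \cite{DSBP} proposed to measure difficulty locally. In their \emph{active marginalization} setting, the learner chooses which variables to observe and pays for each scalar. For Gaussian models they replaced the maximum degree by the average, over all vertices, of the largest degree in a neighborhood. They asked whether this measure is fundamental, and suggested Ising models as the next case. Scarlett and Cevher \cite{SC} then exhibited ferromagnets for which even active learners pay exponentially in the maximum degree.

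In this paper, we identify the quantity that matters for ferromagnets. Call two spins \emph{locked} if they almost never disagree. The coupling between locked spins is plainly hard to learn. One might expect other obstacles as well. A hub, for instance, is an almost deterministic function of its neighbors without being locked to any of them, and this defeats regression on the remaining spins. We prove that there is no other obstacle.

Our main result (Theorem~\ref{thm:fisher}) is that the smallest eigenvalue of the Fisher information is polynomially equivalent to the smallest disagreement probability $1/\tm$, up to powers of $p$. The couplings may be any nonnegative reals, and $\tm$ may grow with $p$ at any rate. It follows that maximum likelihood learns every ferromagnet in time $\mathrm{poly}(p,\tm)$ (Theorem~\ref{thm:mle}). We then return to active marginalization. When the couplings lie on a grid, Theorem~\ref{thm:active} replaces the powers of $p$ by powers of $\log p$, and the worst pair by an average over neighborhoods. Theorem~\ref{thm:lower} gives lower bounds that hold instance by instance.

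\subsection{Related Work}

Efficient algorithms for models of bounded degree or width appear in \cite{Bresler,VMLC,KM}. Results beyond bounded width assume a tree \cite{CL}, small local separators \cite{ATHW,WSN}, random couplings or a bounded covariance operator \cite{GM,CK}, or a functional inequality together with a bounded interaction operator \cite{DKY}. We assume only that the couplings are nonnegative. Highly correlated pairs drive the lower bounds of \cite{SW,STDR,SC}, and our results are a converse to that method. The best earlier bounds remain sharper than ours when the width is small.

We borrow several tools. Lemma~\ref{lem:mono} uses the four-replica change of variables of Ellis and Monroe \cite{EM}. Its analogue for minimum cuts is known in discrete optimization \cite{ZCJ} and, as monogamy of mutual information, in physics \cite{HHM}. Lemma~\ref{lem:linear} uses an inequality of van den Berg, H\"aggstr\"om and Kahn \cite{BHK} in the way that Kozma and Nitzan \cite{KN} did for percolation. Likelihood maximization by stochastic gradients is classical \cite{Younes}, and it is efficient for ferromagnets because of \cite{JS,RW}. Our active algorithm combines correlation matching \cite{SW} with elimination by experimental design, as in \cite{FJJR}.

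\section{Problem Statement}

Let $p\ge3$, and let $J$ be a symmetric $p\times p$ matrix with nonnegative entries and zero diagonal. The associated \emph{ferromagnet} is the distribution
\[
P_J(x)=\frac1{Z(J)}\exp\Big\{\sum_{i<j}J_{ij}x_ix_j\Big\},\qquad x\in\{\pm1\}^p .
\]
Its graph has an edge wherever $J_{ij}>0$, and $\overline N(i)$ consists of $i$ and its neighbors. We write $\Sigma_{ij}(J)=\EE_J[X_iX_j]$. For symmetric matrices, $\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}$ and $\|A\|_1=\sum_{i<j}|A_{ij}|$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

Nonnegative external fields are also covered. If $X$ has such fields and $\sigma$ is an independent uniform sign, then $(\sigma,\sigma X)$ is a ferromagnet of the above form on $p+1$ spins.

As in \cite{DSBP}, an \emph{active} algorithm repeatedly picks a set $S\subseteq[p]$, based on what it has seen, and receives a fresh sample of $X_S$. Its \emph{total sample complexity} is the sum of the sizes of these sets. A \emph{passive} algorithm always picks $S=[p]$.

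\begin{definition}[Locking Times]
The locking time of a pair is $\tau_{ij}=1/\PP[X_i\ne X_j]$, the expected number of samples until the two spins first disagree. We set
\[
\tau_i=\max_{j\ne i}\tau_{ij},\qquad \tm^i=\max_{j\in\overline N(i)}\tau_j,\qquad \tm=\max_i\tau_i .
\]
\end{definition}

Locking times are at least $2$. They depend only on pairwise marginals, so they can be estimated before anything is known about the graph.

\subsection{$\tm$ versus $d_{\max}$}

If a cut of total coupling $w$ separates $i$ from $j$, then flipping one side shows that
\begin{equation}\label{eq:cut}
\tau_{ij}\le1+e^{2w}.
\end{equation}
Thus $\tm$ is polynomial in $p$ whenever the width is $O(\log p)$. It can be far smaller than the width suggests. By \eqref{eq:cut}, it is bounded whenever the couplings and the edge connectivity between every two vertices are bounded, regardless of the maximum degree $d_{\max}$. Small cuts are not needed either. Two hubs joined by $D$ disjoint paths of length $L$, with all couplings equal to $\beta$ and $\theta=\tanh\beta$, have locking time $1+\big((1+\theta^L)/(1-\theta^L)\big)^D$. For fixed $\beta$, this is bounded as long as $D\theta^L$ is.

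\section{Two General Inequalities for Ferromagnets}

We use the random-cluster representation of $P_J$. One draws a random set $\omega$ of \emph{open} edges and gives each of its connected components (\emph{clusters}) an independent uniform sign. Appendix~\ref{app:help} lists the facts that we need. We write $S\ncon T$ if no open path joins $S$ to $T$, and we set
\[
\ell_i=\log(5\tau_i\log p)>2 .
\]

Locking times describe how often two vertices lie in different clusters. Our first theorem shows that they also control how often a vertex is separated from an entire set.

\begin{theorem}[Isolation inequality]\label{thm:iso}
For every ferromagnet and every $U\subseteq[p]$,
\[
\sum_{u\in U}\log\frac1{\PP[u\ncon U\setminus\{u\}]}\le729\sum_{u\in U}\ell_u .
\]
\end{theorem}

The FKG inequality alone would lose a factor of $|U|$ on the right. The sum over $u$ is essential, since the center of a star is exponentially unlikely to be separated from all of its leaves. The proof, in Appendix~\ref{app:iso}, shows that the marginal law of $X_U$ retains a property of graph cuts although it is no longer an Ising model. This property limits the VC dimension of the likely configurations.

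The Fisher information matrix is the covariance matrix of $(X_iX_j)_{i<j}$. Its quadratic form at $A$ is the variance of $Q_A=\sum_{i<j}A_{ij}X_iX_j$. We can now state the main result.

\begin{theorem}\label{thm:fisher}
There is an absolute constant $C_0$ such that, for every ferromagnet and every real symmetric $A$,
\[
\Var(Q_A)\ge(p\tm)^{-C_0}\|A\|_1^2 .
\]
The smallest eigenvalue of the Fisher information matrix lies in $[(p\tm)^{-C_0},\,4/\tm]$.
\end{theorem}

To prove this, we use Theorem~\ref{thm:iso} to peel off half of the vertices at a time. Errors at most double from one layer to the next, so the $\log_2p$ layers cost only a factor of order $p$. The details are in Appendix~\ref{app:fisher}.

The sign condition cannot be dropped. Take four spins with all couplings equal to $-M$. As $M\to\infty$, each pair disagrees with probability tending to $2/3$, while the variance of $\sum_{i<j}X_iX_j$ tends to $0$.

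\section{The SaLiM Algorithm}

Our first algorithm, SaLiM (\underline{Sa}mpling based \underline{Li}kelihood \underline{M}aximization), is passive. It needs no information about the model.

\begin{algorithm}[h]
\caption{SaLiM}
\begin{algorithmic}[1]
\Require accuracy $\xi\in(0,1]$, confidence parameter $\delta\in(0,1)$.
\State Sample until every pair has disagreed $\lceil\log_2(8/\delta)\rceil$ times. Let $\widehat\tau$ be the number of samples used, and set $\mu=(p\widehat\tau)^{-C_0}$.
\State Compute the empirical correlations $\widehat\Sigma$ of $\lceil1800(\mu\xi)^{-2}\log(4p^2/\delta)\rceil$ fresh samples.
\State By projected stochastic gradient descent, minimize $\mathcal L(J')=\log Z(J')-\langle J',\widehat\Sigma\rangle$ over $0\le J'_{ij}\le\log\widehat\tau$, to additive error less than $\mu\xi^2/30$.
\State \Return the resulting matrix $\widehat J$.
\end{algorithmic}
\end{algorithm}

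\begin{theorem}\label{thm:mle}
For every ferromagnet, with probability at least $1-\delta$, the following hold:
\begin{enumerate}
\item SaLiM returns $\widehat J$ with $\|\widehat J-J\|_1<\xi$.
\item Its number of samples and its running time are bounded by a fixed polynomial in $p$, $\tm$, $1/\xi$ and $1/\delta$.
\end{enumerate}
If all nonzero couplings are at least $2\xi$, thresholding $\widehat J$ at $\xi$ recovers the graph.
\end{theorem}

The proof is in Appendix~\ref{app:mle}. Theorem~\ref{thm:lower}(a) below shows that an estimator that is valid for all ferromagnets needs $\tm/2$ samples on each of them. Hence \emph{such an estimator can run in polynomial time on a family of ferromagnets if and only if $\tm\le p^{O(1)}$ on that family}.

\section{The AdCE Algorithm}

Active marginalization can save at most a factor of $p$, so Theorem~\ref{thm:mle} is too coarse to detect its benefit. We obtain a finer bound when the couplings have finite precision. Fix $\alpha\in(0,1]$, and let $\mathcal J_\alpha$ be the set of ferromagnets whose couplings are multiples of $\alpha$ in $[0,1/\alpha]$. This covers the equal-coupling models of \cite{STDR,SC}.

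A \emph{design} is a vector $n$ of $p$ positive integers. To run it, we take $\max_in_i$ samples, the $s$-th of which reveals $\{i:n_i\ge s\}$. This costs $\sum_in_i$ scalars and shows the pair $\{i,j\}$ exactly $\min(n_i,n_j)$ times. Define
\[
\|A\|_{(n)}=\sum_{i<j}\frac{|A_{ij}|}{\sqrt{\min(n_i,n_j)}} .
\]
AdCE (\underline{Ad}aptive \underline{C}orrelation \underline{E}limination) keeps the models that agree with the data so far, and concentrates its samples where they differ.

\begin{algorithm}[h]
\caption{AdCE}
\begin{algorithmic}[1]
\Require grid size $\alpha$, confidence parameter $\delta\in(0,1)$.
\State Set $\mathcal V_0=\mathcal J_\alpha$ and $k=0$.
\Repeat
\State Increment $k$. Set $r_k=2^{-k}p^2/\alpha$ and $L_k=\lceil2\log(2p^2k^2/\delta)\rceil$.
\State Choose a cheapest design $n$ with $\|J'-J''\|_{(n)}\le r_k$ for all $J',J''\in\mathcal V_{k-1}$.
\State Run $n$ a total of $L_k$ times, and compute the empirical correlations $\widehat\Sigma$ of these samples.
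\State $\mathcal V_k=\{J'\in\mathcal V_{k-1}:|\Sigma_{ij}(J')-\widehat\Sigma_{ij}|\le\min(n_i,n_j)^{-1/2}\text{ for all }i<j\}$.
\Until{$|\mathcal V_k|\le1$}
\State \Return the element of $\mathcal V_k$, if there is one.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:active}
For every $J\in\mathcal J_\alpha$, with probability at least $1-\delta$, AdCE returns $J$ and its total sample complexity is at most
\[
\log(2/\delta)\sum_{i=1}^p\Big(\frac{\tm^i\log p}{\alpha}\Big)^{C}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:active}, uses Theorem~\ref{thm:iso} to construct one cheap design that separates $J$ from every other model in $\mathcal J_\alpha$. The algorithm does not know this design, but the design is feasible in every round. AdCE performs an exhaustive search, so this is a statistical guarantee only.

As an example, take unit couplings and join a clique on $\lceil c\log p\rceil$ vertices by one edge to an arbitrary tree, where $c>0$ is a small constant. By \eqref{eq:cut}, AdCE observes $p\,\mathrm{polylog}\,p$ spins, even if the tree is a star. The clique has locking time $p^{\Omega(1)}$, so passive algorithms need $p^{1+\Omega(1)}$ spins by the next theorem.

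\section{Lower Bounds}

Here an algorithm \emph{distinguishes} a set of models if it names the true one with probability at least $3/4$ under each of them. Costs are expectations under $J$.

\begin{theorem}\label{thm:lower}
The following hold for all active algorithms.
\begin{enumerate}
\item[(a)] Let $J$ be any ferromagnet, and let $\tau_{uv}=\tm$. Distinguishing $J$ from a model obtained by increasing $J_{uv}$ takes at least $\tm/2$ samples. If $J_{uv}>0$, distinguishing $J$ from the model without this edge takes at least $e^{-2J_{uv}}\tm/2$ samples.
\item[(b)] If no transposition of two vertices preserves $J$, then distinguishing the relabelings of $J$ takes at least $\frac1{24}\sum_i\tau_i$ scalars.
\item[(c)] For all $m\ge k\ge4$, there is a model with unit couplings and $p=2m+k+2$ in which $\tm=1+(\cosh2)^k$, all but two vertices have $\tau_i\le1+e^4$, and distinguishing the relabelings takes at least $p\tm/10$ scalars.
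\end{enumerate}
\end{theorem}

Part (c), with $k$ a small multiple of $\log p$, shows that $\tm^i$ cannot be replaced by $\tau_i$ in Theorem~\ref{thm:active}. So the maximum over a neighborhood, which \cite{DSBP} introduced for degrees, is necessary for locking times. The proof is in Appendix~\ref{app:lower}.

\section{Discussion}

We have shown that the difficulty of learning a ferromagnet is determined, up to a polynomial, by its size and its most correlated pair. Our exponents are very large, and we have not tried to reduce them. Three further questions remain open. For arbitrary real couplings bounded below, we do not know whether $\mathrm{poly}(\tm,\log p)$ samples suffice to recover the graph. We do not know whether the guarantee of AdCE can be achieved in polynomial time. Finally, Lemma~\ref{lem:mono} is specific to Ising spins, so an extension to Potts models would need a new argument.

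\appendices

\section{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

The labels (R1)--(R5) refer to Appendix~\ref{app:help}. For $S\subseteq U\subseteq[p]$, let $x^S\in\{\pm1\}^U$ be equal to $-1$ exactly on $S$, and define
\[
f_U(S)=\log\frac{\PP[X_U=x^\emptyset]}{\PP[X_U=x^S]} .
\]
Let $k_U$ be the number of clusters that meet $U$. By (R1), $\PP[X_U=x^S]=\EE[2^{-k_U}\mathbf 1\{S\ncon U\setminus S\}]$. In terms of the wired measure $\PP^U$ of (R2),
\begin{equation}\label{eq:wired}
e^{-f_U(S)}=\PP^U[S\ncon U\setminus S]\le\PP[S\ncon U\setminus S].
\end{equation}
In particular $f_U\ge0$, $f_U(\emptyset)=0$ and $f_U(S)=f_U(U\setminus S)$.

Suppose that $S$ is a union of atoms of the partition of $U$ generated by $S_1,\dots,S_t$. The decreasing events $S_r\ncon U\setminus S_r$ together imply $S\ncon U\setminus S$. So the FKG inequality for $\PP^U$ gives
\begin{equation}\label{eq:atoms}
f_U(S)\le f_U(S_1)+\dots+f_U(S_t).
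\end{equation}

\begin{lemma}\label{lem:mono}
Let $S_1,S_2,S_3\subseteq U$. Let $T_0$ be the set of points of $U$ in none of them. For $k=1,2,3$, let $T_k$ be the set of points that are outside $S_k$ and inside the other two. Then
\[
\sum_{k=0}^3f_U(T_k)\le\sum_{k=1}^3f_U(S_k).
\]
\end{lemma}

\begin{proof}
Take four replicas, indexed by $0,\dots,3$, so that each vertex carries a vector $\sigma\in\{\pm1\}^4$. Apply the orthogonal map $y_k=\frac12\sum_l\sigma_l-\sigma_k$. The vector whose only minus sign is in position $k$ is sent to $2e_k$, and its negative is sent to $-2e_k$. The eight vectors with an even number of minus signs are sent onto the group $\{y\in\{\pm1\}^4:\prod_ky_k=1\}$, and $(1,1,1,1)$ is fixed.

Every monomial in $y$ has a nonnegative sum over these sixteen points. Its sum over the points $\pm2e_k$ is clearly nonnegative, and its sum over the group is a character sum, equal to $0$ or $8$.

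For $R_0,\dots,R_3\subseteq U$, we have
\[
Z(J)^4\prod_{k=0}^3\PP[X_U=x^{R_k}]=\sum_{(y^i)_{i\notin U}}\exp\Big\{\sum_{i<j}J_{ij}\,y^i\cdot y^j\Big\},
\]
where the sets $R_k$ determine the vectors $y^u$ for $u\in U$. Expand the exponential and sum over the vertices outside $U$. The result is a power series in the coordinates of $(y^u)_{u\in U}$ with nonnegative coefficients. It therefore does not decrease when every coordinate is replaced by its absolute value.

Take $(R_0,\dots,R_3)=(U,S_1,S_2,S_3)$. Then $y^u=\pm2e_k$ for $u\in T_k$, and $y^u\in\{\pm1\}^4$ for all other $u\in U$. The absolute values are $2e_k$ and $(1,1,1,1)$, and these encode the choice $R_k=T_k$. Since $f_U(U)=0$, the lemma follows by taking logarithms.
\end{proof}

\begin{lemma}\label{lem:shatter}
Let $W\subseteq U$, and for $A\subseteq W$ let $h(A)=\min\{f_U(S):S\cap W=A\}$. Then
\[
\sum_{u\in W}h(\{u\})\le9\max_{A\subseteq W}h(A).
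\]
\end{lemma}

\begin{proof}
We have $h(\emptyset)=0$ and $h(A)=h(W\setminus A)$. By \eqref{eq:atoms}, $h(A\triangle B)\le h(A)+h(B)$. For $u\notin A$, put
\[
I_u(A)=h(\{u\})+h(A)-h(A\cup\{u\}).
\]
The last inequality gives $I_u(A)\le2h(\{u\})$.

Let $\{u\},A,B$ be disjoint. Apply Lemma~\ref{lem:mono} to minimizers for $A\cup B$, $B\cup\{u\}$ and $A\cup\{u\}$. The four sets $T_k$ meet $W$ in $\{u\}$, $A$, $B$ and the complement of their union. Rearranging gives
\[
I_u(A)+I_u(B)\le I_u(A\cup B).
\]

Now color the points of $W$ independently and uniformly with three colors. Let $A_c$ be the class of color $c$, and let $A_c^{<u}$ consist of its points smaller than $u$. Then $\sum_cI_u(A_c^{<u})\le2h(\{u\})$, so by symmetry $\EE I_u(A_1^{<u})\le\frac23h(\{u\})$. By telescoping,
\[
h(A_1)=\sum_{u\in A_1}\big(h(\{u\})-I_u(A_1^{<u})\big).
\]
The color of $u$ is independent of $A_1^{<u}$. Hence $\EE h(A_1)\ge\frac19\sum_uh(\{u\})$.
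\end{proof}

Call $S\subseteq T$ \emph{nontrivial} if $S\ne\emptyset,T$. Let $\ell(T)$ be the $\lceil|T|/2\rceil$-th smallest of the numbers $\ell_u$, $u\in T$.

\begin{lemma}\label{lem:cheap}
Every $T\subseteq[p]$ with $|T|\ge2$ has a nontrivial subset $S$ with $f_T(S)\le40\,\ell(T)$.
\end{lemma}

\begin{proof}
Write $n=|T|$, $f=f_T$ and $\ell(T)=\log(5\tau\log p)$. Let $K$ be the minimum of $f$ over nontrivial sets. We may assume that $K\ge40$. By Lemma~\ref{lem:shatter},
\begin{equation}\label{eq:vc}
\text{if $\{S:f(S)\le y\}$ shatters $W$ and $|W|\ge2$, then $K|W|\le9y$.}
\end{equation}
Let $\mathbf S=\{u\in T:X_u=-1\}$. We bound $\EE f(\mathbf S)$ from both sides.

\emph{Upper bound.} Put $z=e^{-K/40}$. For an integer $j\ge1$, the family $\{f\le(j+1)K\}$ contains $\emptyset$ and, by \eqref{eq:vc}, has VC dimension at most $18j$. By the Sauer--Shelah lemma, the number of its nontrivial members is at most
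\[
\sum_{1\le i\le18j}\binom ni\le z^{-18j}\big((1+z)^n-1\big)\le z^{-18j}(e^{zn}-1).
\]
Group the nontrivial sets according to $jK\le f(S)<(j+1)K$. This gives
\[
\sum_{S\text{ nontrivial}}e^{-f(S)/2}\le(e^{zn}-1)\sum_{j\ge1}e^{-jK/20}\le e^{zn}-1 .
\]
Since $\PP[\mathbf S=\emptyset]\le\frac12$, we get $\EE e^{f(\mathbf S)/2}=\PP[\mathbf S=\emptyset]\sum_Se^{-f(S)/2}\le e^{zn}$. By Jensen's inequality, $\EE f(\mathbf S)\le2zn$.

\emph{Lower bound.} Let $W$ consist of the $\max(2,\lceil n/2\rceil)$ points of $T$ with the smallest $\tau_u$. Every pair in $W$ disagrees with probability at least $1/\tau$. Take $t=\lceil2\tau\log p\rceil$ independent copies $\mathbf S_1,\dots,\mathbf S_t$ of $\mathbf S$. They separate all pairs in $W$ with probability at least $1-\binom p2e^{-t/\tau}\ge\frac12$. On this event the unions of their atoms shatter $W$, so \eqref{eq:atoms} and \eqref{eq:vc} give $Kn/2\le9\sum_rf(\mathbf S_r)$. Taking expectations, $Kn/4\le9t\,\EE f(\mathbf S)$.

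Together the two bounds give $K\le72tz$. Hence $e^{K/40}\le1.8t\le5\tau\log p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Split $U$ in two by Lemma~\ref{lem:cheap}, and continue recursively until all parts are singletons. Each part $T$ is split using its own function $f_T$. Let $\mathcal T$ be the family of sets that get split.

If $\ell(T)>y$, then more than half of the points of $T$ have $\ell_u>y$. The maximal sets $T\in\mathcal T$ with $\ell(T)>y$ are disjoint, and each contains $|T|-1$ members of $\mathcal T$, counting itself. Therefore
\[
\#\{T\in\mathcal T:\ell(T)>y\}\le2\,\#\{u\in U:\ell_u>y\}.
\]
Integrating over $y$ gives $\sum_{T\in\mathcal T}\ell(T)\le2\sum_{u\in U}\ell_u$.

By \eqref{eq:wired} and the FKG inequality, the points of $U$ lie in distinct clusters with probability at least $\exp(-80\sum_u\ell_u)$. On that event, $X_U$ is uniform. So for every $S\subseteq U$,
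\[
f_U(S)\le-\log\PP[X_U=x^S]\le|U|\log2+80\sum_u\ell_u\le81\sum_u\ell_u .
\]
Lemma~\ref{lem:shatter} with $W=U$ gives $\sum_uf_U(\{u\})\le729\sum_u\ell_u$, and \eqref{eq:wired} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:fisher}}\label{app:fisher}

Let $\mathcal C$ be the random partition of $[p]$ into clusters, and let $C(u)$ be the cluster of $u$. We write $a(S)=\sum_{i\in S}a_i$ and $A(S,S')=\sum_{i\in S,j\in S'}A_{ij}$. Set
\[
\eta=(5\tm\log p)^{-1458},\qquad R=2p/\eta .
\]

\begin{lemma}\label{lem:linear}
For every $a\in\mathbb R^p$, we have $\sum_i|a_i|\le R\,\phi$, where $\phi=\EE\sum_{S\in\mathcal C}|a(S)|$.
\end{lemma}

\begin{proof}
Let $U_0=[p]$. Given $U_k$, write $B_u=\{u\ncon U_k\setminus\{u\}\}$ for $u\in U_k$, and let $U_{k+1}=\{u\in U_k:\PP[B_u]<\eta\}$. By Theorem~\ref{thm:iso} and Markov's inequality, $|U_{k+1}|\le|U_k|/2$.

Fix $k$, and let $u\in U_k\setminus U_{k+1}$. On $B_u$ we have $a_u=a(C(u))-\sum_{w\notin U_k}a_w\mathbf 1\{w\con u\}$. Taking conditional expectations,
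\begin{equation}\label{eq:peel}
|a_u|\le\eta^{-1}\EE\big[|a(C(u))|\mathbf 1_{B_u}\big]+\sum_{w\notin U_k}|a_w|\,\PP[w\con u\mid B_u].
\end{equation}
Let $M$ be the event that the points of $U_k$ lie in distinct clusters. Apply (R5) with $S=\{u\}$ and $T=U_k\setminus\{u\}$. The event $w\con u$ is increasing in $\mathcal E_S$, and the event that the points of $T$ lie in distinct clusters is decreasing in $\mathcal E_T$. Hence
\[
\PP[w\con u\mid B_u]\le\PP[w\con u\mid M].
\]
Given $M$, the events $w\con u$ are disjoint for different $u\in U_k$. So these probabilities sum to at most $1$.

Put $s_k=\sum_{w\notin U_k}|a_w|$, and sum \eqref{eq:peel} over $u\in U_k\setminus U_{k+1}$. The vertices $u$ for which $B_u$ occurs have distinct clusters, so $s_{k+1}-s_k\le\phi/\eta+s_k$. We have $s_0=0$, and $U_k$ is empty for $k=\lfloor\log_2p\rfloor+1$. Thus $\sum_i|a_i|\le2p\phi/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
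We may take the diagonal of $A$ to be zero. We apply Lemma~\ref{lem:linear} once for each index of $A$.

Fix $j$, and let $a_i=A_{ij}$ for $i\ne j$ and $a_j=-\sum_iA_{ij}$. The entries of $a$ sum to zero, so the term of the cluster $C(j)$ is at most the sum of the other terms. Therefore
\[
\sum_i|A_{ij}|\le2R\,\EE\sum_{S\in\mathcal C:\,j\notin S}|A(S,\{j\})| .
\]
Summing over $j$ gives $\|A\|_1\le R\,\EE\sum_{S\in\mathcal C}\sum_{j\notin S}|A(S,\{j\})|$.

Next, condition on $S\in\mathcal C$. By (R3), the other clusters come from a ferromagnet whose locking times are no larger. Lemma~\ref{lem:linear}, applied in that model to the vector $(A(S,\{j\}))_{j\notin S}$, yields
\[
\|A\|_1\le2R^2\,\EE\sum_{\{S,S'\}}|A(S,S')| ,
\]
where the sum is over unordered pairs of distinct clusters.

Given $\omega$, we have
\begin{equation}\label{eq:chaos}
Q_A-\EE[Q_A\mid\omega]=\sum_{\{S,S'\}}A(S,S')\,\sigma_S\sigma_{S'}
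\end{equation}
with independent uniform signs $\sigma_S$. There are at most $p^2/2$ terms. By the Cauchy--Schwarz inequality,
\[
\Var(Q_A)\ge\EE\sum_{\{S,S'\}}A(S,S')^2\ge\frac{\|A\|_1^2}{2p^2R^4}\ge(p\tm)^{-C_0}\|A\|_1^2 .
\]
The lower bound on the eigenvalue follows because the $\ell_1$ norm dominates the $\ell_2$ norm. For the upper bound, $\Var(X_uX_v)\le4/\tau_{uv}$ for every pair.
\end{proof}

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

\begin{proof}
Let $m=\lceil\log_2(8/\delta)\rceil$. A pair that attains $\tm$ disagrees $m$ times within $\tm$ samples with probability at most $1/m!\le\delta/4$. With Chernoff's bound and a union bound over pairs, we get $\tm\le\widehat\tau\le C\tm\log(p/\delta)$ with probability at least $1-\delta/2$. Assume this event. By (R1) and (R4), $\tau_{ij}\ge1+e^{2J_{ij}}$, so $J$ lies in the box of Step~3. By Hoeffding's inequality, all entries of $\widehat\Sigma-\Sigma(J)$ have magnitude at most $\mu\xi/30$, except with probability $\delta/4$.

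Consider the convex function
\[
D(A)=\log\frac{Z(J+A)}{Z(J)}-\langle A,\Sigma(J)\rangle=\int_0^1(1-t)\Var_{J+tA}(Q_A)\,dt .
\]
If $\|A\|_1\le1$, then $P_{J+tA}\ge e^{-2}P_J$ pointwise, and so $\Var_{J+tA}(Q_A)\ge e^{-2}\Var_J(Q_A)$. Theorem~\ref{thm:fisher} then gives $D(A)\ge\mu\|A\|_1^2/15$. By convexity, $D(A)\ge\mu\xi\|A\|_1/15$ whenever $\|A\|_1\ge\xi$. For such $A$,
\[
\mathcal L(J+A)-\mathcal L(J)=D(A)-\langle A,\widehat\Sigma-\Sigma(J)\rangle\ge\mu\xi^2/30 .
\]
So any output that meets the tolerance of Step~3 satisfies $\|\widehat J-J\|_1<\xi$.

It remains to implement Step~3. The function $\mathcal L$ is convex, with gradient $\Sigma(J')-\widehat\Sigma$. One draw from $P_{J'}$ gives an unbiased gradient of Euclidean norm at most $2p$, and the box has diameter at most $p\log\widehat\tau$. After $T$ projected steps, the averaged iterate therefore has expected error $O(p^2\log\widehat\tau/\sqrt T)$. By Markov's inequality, a polynomial $T$ meets the tolerance except with probability $\delta/8$. Every $J'$ in the box is a ferromagnet, so each draw can be simulated in polynomial time within total variation $\delta/(8T)$ (Appendix~\ref{app:help}). The failure probabilities add up to at most $\delta$.
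\end{proof}

\section{Proof of Theorem~\ref{thm:active}}\label{app:active}

We first show that a vector is unlikely to cancel on every cluster, provided that its negative entries are at unlocked vertices.

\begin{lemma}\label{lem:cancel}
Let $a\in\mathbb R^p$ be nonzero, let $K\ge2$, and suppose that $\ell_j\le K$ whenever $a_j<0$. Then, with probability at least $e^{-1461K}$, some cluster $S$ has $a(S)\ne0$.
\end{lemma}

\begin{proof}
Let $T^-$ and $T^+$ be the sets where $a$ is negative and positive. If $T^-$ is empty, the claim is trivial. Otherwise, Theorem~\ref{thm:iso} provides $u\in T^-$ with $\PP[u\ncon T^-\setminus\{u\}]\ge\rho$, where $\rho=e^{-729K}$. We are done unless the event
\[
B=\{u\ncon T^-\setminus\{u\}\}\cap\{a(C(u))=0\}
\]
has probability at least $\rho/2$. On $B$, we have $a(C(u)\cap T^+)=|a_u|$. Let $v\in T^+$ be a median, conditional on $B$, of the smallest element of $C(u)\cap T^+$. Consider the three decreasing events
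\[
C(u)\cap T^+\cap\{j<v\}=\emptyset,\qquad a\big(C(u)\cap T^+\cap\{j>v\}\big)<|a_u|,\qquad u\ncon v .
\]
By the choice of $v$, each of the first two has probability at least $\rho/4$. The third has probability $2/\tau_{uv}\ge e^{-K}$. By the FKG inequality, all three occur with probability at least $\rho^2e^{-K}/16\ge e^{-1461K}$. When they do, $a(C(u))<0$.
\end{proof}

\begin{lemma}\label{lem:design}
For every $J\in\mathcal J_\alpha$, there are $\gamma_1,\dots,\gamma_p\in(0,1]$ with $\sum_i\gamma_i^{-2}\le\sum_i(\tm^i\log p/\alpha)^C$ such that
\[
\KL(P_J\,\|\,P_{J'})\ge\sum_{i<j}\max(\gamma_i,\gamma_j)\,|J'_{ij}-J_{ij}|\qquad\text{for all }J'\in\mathcal J_\alpha .
\]
\end{lemma}

\begin{proof}
Let $\lambda_i=\max_{j\in\overline N(i)}\ell_j=\log(5\tm^i\log p)$. Let $K_m$ be $730$ times the average of the $m$ largest $\lambda_i$. The sequence $\eta_m=e^{-K_m}$ is nondecreasing and at most $e^{-1460}$.

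By Theorem~\ref{thm:iso}, any set $T$ of $m$ vertices contains a vertex $u$ with $\lambda_u-\log\PP[u\ncon T\setminus\{u\}]\le K_m$. Removing such vertices one at a time, we may relabel so that
\begin{equation}\label{eq:order}
\PP[m\ncon[m-1]]\ge\eta_m\quad\text{and}\quad\lambda_m\le K_m\qquad\text{for every }m .
\end{equation}
Define $b_m=(\alpha\eta_m)^{3000}$ and $\gamma_m=(\alpha\eta_m)^2b_m^2$. Then $\gamma_m^{-2}$ is the geometric mean of the $m$ largest numbers $(e^{730\lambda_i}/\alpha)^{12004}$. Carleman's inequality gives the stated bound on $\sum_m\gamma_m^{-2}$.

Fix $J'$. Put $A=J'-J$ and $D=\KL(P_J\|P_{J'})$, and let $U$ be the set of vertices whose row of $A$ is nonzero. Since $\gamma_m$ is nondecreasing, we must show that
\[
\sum_m\gamma_mt_m\le D,\qquad\text{where }t_m=\sum_{i<m}|A_{im}| .
\]
We will use the bound $\log\cosh x\ge\alpha|x|/3$, which holds for all multiples $x$ of $\alpha$.

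\emph{Step 1: the divergence counts clusters.} Join two clusters $S,S'$ if $A(S,S')\ne0$, and let $N$ be the number of non-isolated nodes of this graph. By Jensen's inequality,
\[
D=\log\EE e^{Q_A}-\EE Q_A\ge\EE F,\qquad F=\log\EE\big[e^{Q_A-\EE[Q_A\mid\omega]}\,\big|\,\omega\big].
\]
Fix $\omega$ and recall \eqref{eq:chaos}. Take a maximal matching $\mathcal M$, and let $\mathcal I$ be the independent set of unmatched non-isolated nodes.

Condition on the products $\sigma_S\sigma_{S'}$ over the pairs in $\mathcal M$. All other terms of \eqref{eq:chaos} then have mean zero, so Jensen's inequality gives $F\ge|\mathcal M|\log\cosh\alpha$. Alternatively, average first over the signs in $\mathcal I$. Jensen's inequality and the convexity of $\log\cosh$ give
\[
F\ge\sum_{S\in\mathcal I}\EE_\sigma\log\cosh\Big(\sum_{S'\ne S}A(S,S')\sigma_{S'}\Big)\ge|\mathcal I|\log\cosh\alpha .
\]
Since $N=2|\mathcal M|+|\mathcal I|$, we conclude that $D\ge\alpha^2\,\EE N/9$.

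\emph{Step 2: the divergence pays for the vertices of $U$.} Let $U_m=\{u\in U:u\ge m\}$. Every $u\in U_m$ has $\ell_u\le\lambda_u\le K_m$. By Theorem~\ref{thm:iso}, at least half of these vertices satisfy $\PP[u\ncon U_m\setminus\{u\}]\ge\eta_m^{1458}$. For them, \eqref{eq:order} and the FKG inequality give $\PP[u\ncon U\setminus\{u\}]\ge\eta_m^{1459}$.

Condition on $C(u)=S$, where $S\cap U=\{u\}$. Then $A(S,S')=a(S')$, where $a$ is row $u$ of $A$. This row is nonzero and is supported outside $S$. If $a_j<0$, then $J_{uj}>0$, and so $\ell_j\le\lambda_u\le K_m$. By (R3) and Lemma~\ref{lem:cancel}, $S$ is counted in $N$ with conditional probability at least $\eta_m^{1461}$. Hence $\EE N\ge\frac12\eta_m^{2920}|U_m|$, and Step~1 gives $D\ge b_m|U_m|$.

This holds for every $m$, so $\#\{u\in U:b_u\ge y\}\le D/y$ for all $y>0$. Integrating against $2y\,dy$ on $(0,1]$ gives
\begin{equation}\label{eq:vertices}
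\sum_{u\in U}b_u^2\le2D .
\end{equation}

\emph{Step 3: the divergence pays for heavy rows of $J'$.} Let $s_m=\sum_{i<m}J'_{im}$ and $W=\{m:\alpha\eta_ms_m\ge12\}$. Let $E_m$ be the event $X_m\sum_{i<m}J'_{im}X_i\le0$. By \eqref{eq:order} and (R1), $P_J(E_m)\ge\eta_m/2$.

For $I\subseteq W$, let $J''$ be $J'$ with the pairs $\{i,m\}$, $i<m\in I$, set to zero. Then
\[
P_{J'}\Big(\bigcap_{m\in I}E_m\Big)\le\EE_{J'}e^{Q_{J''-J'}}=\frac{Z(J'')}{Z(J')}\le\prod_{i<m\in I}\frac1{\cosh J'_{im}}\le\exp\Big(-\frac\alpha3\sum_{m\in I}s_m\Big).
\]
The middle inequality follows by writing $e^{cX_iX_m}=\cosh c+X_iX_m\sinh c$ and using that products of spins have nonnegative means under $P_{J''}$.

Let $Y=\frac\alpha3\sum_{m\in W}s_m\mathbf 1_{E_m}$. Summing the last bound over $I$ gives $\EE_{J'}e^Y\le2^{|W|}$. By the variational formula for the divergence,
\begin{equation}\label{eq:heavy}
D\ge\EE_JY-\log\EE_{J'}e^Y\ge\sum_{m\in W}\Big(\frac{\alpha\eta_ms_m}6-1\Big)\ge\frac1{12}\sum_{m\in W}\alpha\eta_ms_m .
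\end{equation}

\emph{Step 4: conclusion.} By (R4) and \eqref{eq:order}, $\eta_m\le\prod_{i<m}(1-\tanh J_{im})\le\exp(-\sum_{i<m}J_{im})$. Therefore $t_m\le K_m+s_m\le\eta_m^{-1}+s_m$. It follows that $t_m\le2s_m$ for $m\in W$, and $t_m\le13/(\alpha\eta_m)$ otherwise. Also $t_m=0$ for $m\notin U$. By \eqref{eq:vertices} and \eqref{eq:heavy},
\[
\sum_m\gamma_mt_m\le\eta_p\Big(13\sum_{m\in U}b_m^2+2\sum_{m\in W}\alpha\eta_ms_m\Big)\le50\,\eta_pD\le D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
Given the past, Hoeffding's inequality shows that a fixed pair eliminates $J$ in round $k$ with probability at most $2e^{-L_k/2}\le\delta/(p^2k^2)$. So with probability at least $1-\delta$, the true model is never eliminated. Assume this event. Put $x_i=\tm^i\log p/\alpha$, and let $H=\sum_ix_i^C$ be the bound of Lemma~\ref{lem:design}.

We claim that $\KL(P_J\|P_{J'})\le2r_k$ for every $J'\in\mathcal V_k$, where $r_0=p^2/\alpha$. For $k=0$, this follows from $\KL(P_J\|P_{J'})\le2\|J'-J\|_1$. For $k\ge1$, let $n$ be the design of round $k$. Bounding the divergence by its symmetrization,
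\[
\KL(P_J\|P_{J'})\le\langle J'-J,\Sigma(J')-\Sigma(J)\rangle\le2\|J'-J\|_{(n)}\le2r_k .
\]

Now let $n^*_i=\lceil64/\gamma_i^2\rceil$. By Lemma~\ref{lem:design} and the claim, every $J'\in\mathcal V_{k-1}$ satisfies
\[
\|J'-J\|_{(n^*)}\le\tfrac18\KL(P_J\|P_{J'})\le r_k/2 .
\]
So $n^*$ is feasible in every round, and round $k$ costs at most $65HL_k$ scalars.

Every $J'\ne J$ has divergence at least $\alpha/\sqrt H$, by Lemma~\ref{lem:design}. The algorithm therefore returns $J$ by the time $2r_k<\alpha/\sqrt H$. Since $H\ge\max(p,1/\alpha)$, this takes $O(\log H)$ rounds. The total cost is $O(H\log^2H\,\log(2/\delta))$.

Finally, $\log H\le2(H/p)\log p$, and $p(H/p)^3\le\sum_ix_i^{3C}$ by convexity. Since $x_i\ge2\log p$, the remaining factors are absorbed by increasing $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Suppose that an algorithm distinguishes $J$ from $J'$, and let $\Delta$ be the total variation distance between $P_J$ and $P_{J'}$. Couple the two runs optimally, one query at a time. A query whose answer has the same law in both models never separates the runs, and any other query separates them with probability at most $\Delta$. The runs must separate with probability at least $1/2$. So under $J$, the expected number of queries of the second kind is at least $1/(2\Delta)$.

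(a) Changing $J_{uv}$ does not affect the law of $X$ given $X_uX_v$. Hence $\Delta$ equals the change in $\PP[X_u\ne X_v]$. This is at most $1/\tm$ for an increase, and at most $e^{2J_{uv}}/\tm$ for a deletion.

(b) Let $N_i$ be the expected number of observations of vertex $i$. Exchanging the labels $i$ and $j$ does not affect queries that avoid both. It also fixes every configuration with $x_i=x_j$, so $\Delta\le1/\tau_{ij}$. Thus
\begin{equation}\label{eq:swap}
N_i+N_j\ge\tau_{ij}/2\qquad\text{for all }i\ne j .
\end{equation}
Call $i$ \emph{light} if $N_i<\tau_i/16$, and assign it to a vertex $v$ with $\tau_{iv}=\tau_i$. By \eqref{eq:swap}, $N_v\ge\tau_i/4$.

Suppose that light vertices $i\ne i'$ are assigned to the same $v$, with $\tau_i\le\tau_{i'}\le2\tau_i$. Then $\PP[X_i\ne X_{i'}]\le2/\tau_i$, so \eqref{eq:swap} gives $N_i+N_{i'}\ge\tau_i/4$. This contradicts $N_i+N_{i'}<3\tau_i/16$. So the locking times of the vertices assigned to $v$ at least double from one to the next, and their sum is at most $8N_v$. Adding the vertices that are not light gives $\sum_i\tau_i\le24\sum_iN_i$.

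(c) Take two hubs $u,v$ with $k$ common neighbors, and attach $m$ leaves to each hub. Then $\tau_{uv}=1+(\cosh2)^k$. Every other vertex has degree at most $2$, so \eqref{eq:cut} bounds its locking time by $1+e^4<\tau_{uv}$. Exchange the labels of a leaf of $u$ and a leaf of $v$. This changes neither the law of $(X_u,X_v)$ nor the law of $X$ given $X_u=X_v$, so $\Delta\le1/\tm$. The two leaves must therefore be observed $\tm/2$ times in total, on average. Summing over $m$ disjoint pairs gives $m\tm/2\ge p\tm/10$.
\end{proof}

\section{Helpful Results}\label{app:help}

\subsection{The Random-Cluster Representation}

The random-cluster measure of $J$ gives a set $\omega$ of edges a probability proportional to $2^{k(\omega)}\prod_{\{i,j\}\in\omega}(e^{2J_{ij}}-1)$, where $k(\omega)$ is the number of clusters. Facts (R1)--(R4) are standard; see \cite[Chapters 1--3]{Grimmett}. Fact (R5) is \cite[Theorem 2.1]{BHK}.

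\begin{enumerate}
\item[(R1)] Giving the clusters independent uniform signs produces a sample of $P_J$. In particular, $\PP[i\ncon j]=2/\tau_{ij}$, and every product of spins has a nonnegative mean.
\item[(R2)] (FKG) Decreasing events are positively correlated. The same holds for the wired measure $\PP^U(\omega)\propto2^{-k_U(\omega)}\PP(\omega)$, which is the random-cluster measure of the graph with $U$ contracted. Decreasing events are no more likely under $\PP^U$ than under $\PP$. Connections always refer to open paths in the original graph.
\item[(R3)] Given that $S$ is a cluster, the configuration outside $S$ follows the random-cluster measure of the model in which all couplings touching $S$ are set to zero. Lowering couplings makes decreasing events more likely, so it does not increase any locking time.
\item[(R4)] Given the states of all other edges, $\{i,j\}$ is open with probability at least $\tanh J_{ij}$.
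\item[(R5)] Let $S,T$ be disjoint vertex sets, and let $\mathcal E_S$ be the set of edges on open paths that start in $S$. Conditional on $S\ncon T$, any two functions of $(\mathcal E_S,\mathcal E_T)$ that are increasing in $\mathcal E_S$ and decreasing in $\mathcal E_T$ have nonnegative covariance.
\end{enumerate}

\subsection{Other Standard Results}

The Sauer--Shelah lemma states that a family of subsets of an $n$-element set with VC dimension at most $v$ has at most $\sum_{i\le v}\binom ni$ members. Carleman's inequality states that $\sum_m(c_1\cdots c_m)^{1/m}\le e\sum_mc_m$ for positive $c_m$. Finally, by \cite{JS,RW}, any ferromagnet can be sampled within total variation $\epsilon$ in time polynomial in $1/\epsilon$ and the size of its description.

\end{document}
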